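# Escaping critical solutions with a randomly perturbed Levenberg-Marquardt method at the borderline Hölderian error bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the Jacobian is Hölder continuous of order $\upsilon$, the known superlinear convergence results for the Levenberg-Marquardt (LM) method need a local error bound of order greater than $1/(1+\upsilon)$. At the borderline order $1/(1+\upsilon)$, the iterates can be attracted to a critical solution and converge only linearly. We show that a random perturbation vector of the right size removes this attraction. Each iteration consists of one perturbed LM step, a fixed number of corrections with the same matrix, and a residual test. Assume the borderline error bound at a solution $x^*$, with any constant. Assume also that the system is analytic or semialgebraic and that its noncritical solutions are dense in the solution set near $x^*$. Then, almost surely, a run that accumulates near $x^*$ either stops at an exact solution or converges to a noncritical one, with the distance to the solution set decreasing superlinearly. For a Lipschitz Jacobian and three corrections the order is at least two. The probability of staying near $x^*$ tends to one as the starting point tends to $x^*$. We give applications to linear complementarity problems and to critical Lagrange multipliers.

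**Keywords:** nonlinear equations; inexact Levenberg-Marquardt method; Hölderian local error bound; critical solution; random perturbation; porous set

**Mathematics Subject Classification:** 65H10, 65K05, 90C33

## 1. Introduction

We are concerned with solving

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^{n'}$ has a continuous Jacobian $J$ and a nonempty set of zeros $X^*$. We write $F_k=F(x_k)$ and $J_k=J(x_k)$, and $N(x,t)$ is the closed Euclidean ball with centre $x$ and radius $t$. An inexact Levenberg-Marquardt (LM) method takes its step $d_k$ from

$$(J_k^TJ_k+\mu_kI)d_k=-J_k^TF_k+p_k, \tag{1.2}$$

with an LM parameter $\mu_k>0$ and a perturbation vector $p_k$.

A solution $z$ is called *noncritical* if $\|F(x)\|\ge w\operatorname{dist}(x,X^*)$ for some $w>0$ and all $x$ near $z$, and *critical* otherwise (see [12] for equivalent definitions). For a Lipschitz Jacobian, quadratic convergence of the exact method near noncritical solutions is due to Yamashita and Fukushima [21] and Fan and Yuan [6]. Inexact versions are treated in [2, 8].

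Much work has aimed at weakening noncriticality to a Hölderian error bound $\kappa\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma$, with $J$ Hölder continuous of order $\upsilon$; see [1, 19, 22], and [14] for proximal Newton methods. Zhao and Tang [22], extending Wang and Fan [19], give a convergence order for a family that contains the choice $\mu_k=\|F_k\|^\alpha$, $\|p_k\|=\|F_k\|^{\alpha+\theta}$. The orders obtained in [1, 19, 22] are at most $\gamma(1+\upsilon)$. For a Lipschitz Jacobian they are therefore superlinear only if $\gamma>1/2$. However, an isolated singular solution has $\gamma\le1/2$ [1, Proposition 1], and $\gamma=1/2$ is the order that arises for degenerate complementarity problems and Lagrange systems (Section 4).

The slowdown at $\gamma=1/2$ is real. Building on Griewank [9], Izmailov, Kurennoy and Solodov [11] proved that, under a 2-regularity condition, Newton-type methods converge linearly to a critical solution from large sets of starting points. This can happen even if all other solutions are noncritical. In constrained optimization it is known as attraction to critical multipliers [13]. Extrapolation improves the linear rate [7]. Deflation restores quadratic convergence at isolated zeros by using higher derivatives [15].

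In this paper we use the perturbation vector to defeat the attraction. In [22] only the norm of $p_k$ is prescribed, and its direction is free. For $\gamma=\upsilon=\alpha=1$ the order found there is $\min\{2,2\theta\}$, so $\theta=1/2$ is where superlinear convergence is no longer guaranteed. We take exactly this size and a random direction. For $\upsilon=1$ our choice is

$$\mu_k=\|F_k\|,\qquad p_k=\|F_k\|^{3/2}\xi_k,\qquad \xi_k\ \text{Gaussian}. \tag{1.3}$$

The step is followed by $m\ge1$ corrections with the same matrix, and it is accepted if the residual is halved. Under an error bound of order $\gamma=1/(1+\upsilon)$ at $x^*$, with an arbitrary constant that the method does not know, we prove the following.

1. From every starting point near $x^*$, the iterates converge at least R-linearly to a solution, with probability $1-O(\|F_0\|^\gamma)$ (Theorem 2.1).
2. Unless the run terminates, its limit almost surely avoids any given $\sigma$-porous subset of $X^*$ (Theorem 2.2).
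3. Suppose that $F$ is analytic or semialgebraic and that the noncritical solutions are dense in $X^*$ near $x^*$. Then the limit of a nonterminating run is almost surely noncritical, and $\operatorname{dist}(x_k,X^*)$ tends to zero with every order below $1+m\upsilon/(1+\upsilon)$. Density is necessary for avoiding critical solutions (Theorem 2.3 and Corollary 2.1).
4. Under a quantitative density condition, the expected number of iterations before the superlinear phase is bounded uniformly over all starting points near $x^*$ (Theorem 2.4). This condition holds for every monotone linear complementarity problem with a strictly complementary solution.

Neither 2-regularity nor smoothness of $X^*$ is assumed. We know of no published result giving superlinear convergence of an LM method from a full neighbourhood of a critical solution under such hypotheses.

Several ingredients come from earlier work. The corrections are those of Fan's modified LM method [5]. Testing a random trial point is the principle of random search [18]. The proof of Theorem 2.2 is modelled on the classical fact that doubling measures vanish on porous sets. Noise is known to prevent convergence to unstable equilibria [16], and a randomized Newton method with almost sure global convergence and a quadratic final rate is studied in [10]. The points avoided here are of a different kind: they are global minimizers of the residual, and they can attract open sets under the unperturbed method.

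Section 2 contains the local analysis. Section 3 adds a line search and proves global convergence. Section 4 gives the applications and examples showing the limits of the results, and Section 5 concludes.

## 2. Convergence rate of the randomly perturbed LM method

Fix $\upsilon\in(0,1]$, an integer $m\ge1$ and a noise level $s>0$. From now on,

$$\gamma:=\frac1{1+\upsilon},\qquad \omega_m:=1+m\upsilon\gamma .$$

Let $\xi_0,\xi_1,\dots$ be independent centred Gaussian vectors in $\mathbb R^n$ with covariance $s^2I$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $\xi_0,\dots,\xi_{k-1}$, and put $\rho_k:=\|F_k\|^\gamma$.

If $F_k=0$, the run *terminates*, and we set $x_j=x_k$ for $j>k$. Otherwise we put

$$\mu_k=\rho_k^{2\upsilon},\qquad p_k=\mu_k\rho_k\xi_k,\qquad H_k=J_k^TJ_k+\mu_kI, \tag{2.1}$$

solve (1.2) for $d_k$, and compute

$$y_k^0=x_k+d_k,\qquad y_k^{i+1}=y_k^i-H_k^{-1}J_k^TF(y_k^i)\quad(0\le i<m). \tag{2.2}$$

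The trial point is *accepted*, and $x_{k+1}=y_k^m$, if

$$\|F(y_k^m)\|\le\tfrac12\|F_k\|. \tag{2.3}$$

If (2.3) fails, $x_{k+1}$ may be any $\mathcal F_{k+1}$-measurable point with

$$\|x_{k+1}-x_k\|\le\rho_k,\qquad \|F_{k+1}\|\le\|F_k\|. \tag{2.4}$$

The simplest choice is $x_{k+1}=x_k$, and Section 3 uses a line search. Computing $y_k^m$ and testing it costs one Jacobian, one factorization, and $m+1$ solves and evaluations of $F$.

**Assumption 2.1.** There are $x^*\in X^*$ and constants $r,\kappa,L>0$ such that, for all $x,y\in N(x^*,r)$,

$$\kappa\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma, \tag{2.5}$$

$$\|J(x)-J(y)\|\le L\|x-y\|^\upsilon. \tag{2.6}$$

An error bound of any larger order implies (2.5). Let

$$q:=\dim\ker J(x^*),\qquad A:=2+1/\kappa .$$

After decreasing $r$, there is $\bar\sigma>0$ such that, on $N(x^*,r)$, the $n-q$ largest eigenvalues of $J(x)^TJ(x)$ are at least $\bar\sigma^2$ and $n\|F(x)\|^{2\upsilon\gamma}\le\bar\sigma^2$. We call a constant *structural* if it depends only on $\kappa,L,\upsilon,q,m$ and $s$.

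The next three lemmas concern a single iteration at a point $x=x_k\in N(x^*,r/2)\setminus X^*$. We omit the index $k$ and write

$$S(y):=y-H^{-1}J^TF(y).$$

Thus $y^0=S(x)+\rho\mu H^{-1}\xi$ and $y^{i+1}=S(y^i)$. The singular value decomposition of $J$ gives

$$\|\mu H^{-1}\|\le1,\qquad \|H^{-1}J^T\|=\|JH^{-1}\|\le\tfrac12\rho^{-\upsilon},\qquad 0\preceq JH^{-1}J^T\preceq I. \tag{2.7}$$

If $R\ge1$ and $R\rho\le r/2$, then (2.6) yields

$$\|F(y)-F(z)-J(y-z)\|\le LR\rho^\upsilon\|y-z\|,\qquad y,z\in N(x,R\rho). \tag{2.8}$$

**Lemma 2.1.** *Let Assumption 2.1 hold, and let $R\ge1$, $R\rho\le r/2$ and $y\in N(x,R\rho)$.*

(i) $\|S(y)-x\|\le(2+L)R^2\rho$.

(ii) *If $z\in X^*\cap N(x,R\rho)$, then $\|S(y)-z\|\le(1+LR)\|y-z\|$.*

(iii) *If in addition $S(y)\in N(x,R\rho)$, then $\|F(S(y))\|\le(1+LR)^2\rho^\upsilon\|y-z\|$.*

*Proof.* For $z\in N(x,R\rho)$, write $F(y)=F(z)+J(y-z)+e$. Then

$$S(y)-z=\mu H^{-1}(y-z)-H^{-1}J^T\big(F(z)+e\big). \tag{2.9}$$

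Take $z=x$. Since $\|F(x)\|=\rho^{1+\upsilon}$, (2.7) and (2.8) give $\|S(y)-x\|\le(R+\frac12+\frac12LR^2)\rho$, which implies (i).

Now let $F(z)=0$. Then (2.9) gives

$$\|S(y)-z\|\le(1+\tfrac12LR)\|y-z\|,\qquad \|J(S(y)-z)\|\le(\tfrac12+LR)\rho^\upsilon\|y-z\|.$$

The first inequality implies (ii). Applying (2.8) to the pair $S(y),z$, we get

$$\|F(S(y))\|\le\big[\tfrac12+LR+LR(1+\tfrac12LR)\big]\rho^\upsilon\|y-z\|,$$

which implies (iii). □

We measure the size of the perturbation by

$$\zeta:=(\mu\,\xi^TH^{-1}\xi)^{1/2}\le\|\xi\|,\qquad \mathcal R:=\big((2+L)(1+\zeta)\big)^{2^m}. \tag{2.10}$$

In an eigenbasis of $H$, $\zeta^2$ is a weighted sum of the squared coordinates of $\xi$. The weights add up to $\operatorname{tr}(\mu H^{-1})\le q+n\mu/\bar\sigma^2\le q+1$. Hence

$$\mathbb E\zeta^2\le s^2(q+1), \tag{2.11}$$

and by Minkowski's inequality each moment of $\mathcal R$ is bounded by a structural constant.

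**Lemma 2.2.** *Let Assumption 2.1 hold.*

(i) *If $\mathcal R\rho\le r/2$, then $y^0,\dots,y^m\in N(x,\mathcal R\rho)$.*

(ii) *Suppose that $A\mathcal R\rho\le r/2$ and that $\|F(y)\|\ge w\operatorname{dist}(y,X^*)$ on $N(x,\mathcal R\rho)$ for some $w>0$. Then, with a structural constant $c$,*

$$\|F(y^m)\|\le c\,\mathcal R^{2m+2}\Big(\frac{\rho^\upsilon}{w}\Big)^m\|F(x)\|. \tag{2.12}$$

*Proof.* Put $\eta=\mu H^{-1}\xi$. Then $\|\eta\|^2+\|J\eta\|^2/\mu=\zeta^2$. By (2.7), $\|S(x)-x\|\le\rho/2$, so $\|y^0-x\|\le(1+\zeta)\rho$. Define $R_0=1+\zeta$ and $R_{i+1}=(2+L)R_i^2$. Then $R_i\le\mathcal R$ for $i\le m$, and Lemma 2.1(i) gives $\|y^i-x\|\le R_i\rho$ by induction. This proves (i).

By (2.7), $\|F(x)+J(S(x)-x)\|\le\|F(x)\|$. Also $\rho\|J\eta\|\le\zeta\|F(x)\|$. Together with (2.8), these give

$$\|F(y^0)\|\le(1+\zeta+L\mathcal R^2)\|F(x)\|\le(1+L)\mathcal R^2\|F(x)\|.$$

Let $z^i$ be a solution nearest to $y^i$. By (2.5) and (i), $\|y^i-z^i\|\le(\mathcal R+1/\kappa)\rho$, so $z^i\in N(x,A\mathcal R\rho)$. Lemma 2.1(iii) with $R=A\mathcal R$ now shows that

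$$\|F(y^{i+1})\|\le(1+LA\mathcal R)^2\rho^\upsilon\|y^i-z^i\|\le(1+LA)^2\mathcal R^2\,\frac{\rho^\upsilon}{w}\,\|F(y^i)\|.$$

Multiplying these inequalities proves (ii). □

The next lemma is the reason for the scaling in (2.1). Every solution within distance $A\rho$ can be approached in one iteration, with a probability that does not deteriorate as $\rho\to0$.

**Lemma 2.3.** *Let Assumption 2.1 hold and let $\varepsilon\in(0,1/2]$. There are $\bar\rho(\varepsilon)>0$ and $\pi(\varepsilon)\in(0,1]$ with the following property. If $\rho\le\bar\rho(\varepsilon)$ and $z\in X^*\cap N(x,A\rho)$, then, with probability at least $\pi(\varepsilon)$, the trial point is accepted and*

$$\|y^m-z\|\le\varepsilon\rho,\qquad \|F(y^m)\|^\gamma\le\varepsilon\rho. \tag{2.13}$$

*The number $\pi(\varepsilon)$ depends only on $\varepsilon$ and the structural data.*

*Proof.* Put $R=A+1$, $D=1+LR$ and $\delta=\varepsilon^2D^{-m-1}$, and require $R\bar\rho(\varepsilon)\le r/2$. Suppose that

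$$\|y^0-z\|\le\delta\rho. \tag{2.14}$$

By induction, Lemma 2.1(ii) gives $\|y^i-z\|\le D^i\delta\rho\le\varepsilon\rho$, and hence $y^i\in N(x,R\rho)$, for all $i\le m$. Lemma 2.1(iii) then gives

$$\|F(y^m)\|\le D^{m+1}\delta\rho^{1+\upsilon}=\varepsilon^2\|F(x)\|.$$

So (2.3) and (2.13) hold, and it remains to estimate the probability of (2.14).

Let $e=F(x)-J(x-z)$, so that $\|e\|\le LA^2\rho^{1+\upsilon}$. By (2.9),

$$y^0-z=\mu H^{-1}(x-z+\rho\xi)-H^{-1}J^Te.$$

Set $\Gamma=3LA^2/\delta$. Let $P$ be the spectral projector of $J^TJ$ for the eigenvalues not exceeding $\Gamma^2\mu$. It commutes with $H$, and

$$\|PJ^T\|\le\Gamma\rho^\upsilon,\qquad \|(I-P)H^{-1}J^T\|\le(\Gamma\rho^\upsilon)^{-1}.$$

Define

$$\xi^\circ=\frac{z-x}{\rho}+\frac{PJ^Te}{\rho\mu}.$$

Then $\|\xi^\circ\|\le A+\Gamma LA^2$ and

$$y^0-z=\rho\mu H^{-1}(\xi-\xi^\circ)-(I-P)H^{-1}J^Te.$$

The last term has norm at most $LA^2\rho/\Gamma=\delta\rho/3$.

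Let $Q$ be the orthogonal projector onto the span of $q$ orthonormal eigenvectors of $J^TJ$ belonging to its $q$ smallest eigenvalues. Then $\|\mu H^{-1}(I-Q)\|\le\mu/\bar\sigma^2$. So (2.14) holds whenever

$$\|Q(\xi-\xi^\circ)\|\le\frac\delta3\qquad\text{and}\qquad\|(I-Q)(\xi-\xi^\circ)\|\le\frac{\delta\bar\sigma^2}{3\mu}.$$

These two events are independent. The first says that a $q$-dimensional Gaussian vector lies in a ball of radius $\delta/3$ whose centre has norm at most $A+\Gamma LA^2$. Its probability has a positive lower bound that depends only on $\varepsilon$ and the structural data. The second event has probability at least $1/2$ if $\bar\rho(\varepsilon)$, and with it $\mu$, is small enough. □

Fix an open ball $U$ centred at $x^*$, of radius less than $r/2$, on which $\|F\|^\gamma\le\bar\rho(1/2)$. We shall use two theorems of Lévy [20, Sections 12.15 and 14.2].

- *Conditional Borel-Cantelli lemma.* If $G_k\in\mathcal F_{k+1}$, then almost surely on the event $\sum_k\mathbb P(G_k\mid\mathcal F_k)=\infty$, infinitely many $G_k$ occur.
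- *Zero-one law.* For every event $G$ determined by $\xi_0,\xi_1,\dots$, we have $\mathbb P(G\mid\mathcal F_k)\to\mathbf 1_G$ almost surely.

**Theorem 2.1.** *Under Assumption 2.1 there are structural constants $C\ge1$ and $\chi\in(0,1)$ such that the following holds for every $x_0\in\mathbb R^n$.*

(i) *Let $k\ge0$ and let $t>0$ be $\mathcal F_k$-measurable. On the event $N(x_k,t)\subset U$,*

$$\mathbb P\big(x_j\in N(x_k,t)\text{ for all }j\ge k\ \big|\ \mathcal F_k\big)\ge1-C\rho_k/t. \tag{2.15}$$

(ii) *Almost surely, if $\{x_k\}$ has an accumulation point $\bar x\in U$, then $\bar x\in X^*$ and $\rho_k+\|x_k-\bar x\|=O(\chi^{k/2})$.*

*Proof.* The sequence $\{\rho_j\}$ is nonincreasing. If $x_j\in U\setminus X^*$, apply Lemma 2.3 with $\varepsilon=1/2$ to a solution nearest to $x_j$. It shows that $\rho_{j+1}\le\rho_j/2$ with conditional probability at least $\pi(1/2)$. So, with $\chi=1-\pi(1/2)/2$,

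$$\mathbb E[\rho_{j+1}\mid\mathcal F_j]\le\chi\rho_j\qquad\text{when }x_j\in U.$$

Put $\ell_j=\min\{\|x_{j+1}-x_j\|,r/2\}$. For $x_j\in U\setminus X^*$, Lemma 2.2(i) and (2.4) give $\ell_j\le\mathcal R_j\rho_j$. Hence $\mathbb E[\ell_j\mid\mathcal F_j]\le C_0\rho_j$ when $x_j\in U$, with a structural $C_0\ge1$.

Let $\tau_k$ be the first index $j\ge k$ with $x_j\notin U$. For $j\ge k$ we obtain

$$\mathbb E[\rho_j\mathbf 1_{j<\tau_k}\mid\mathcal F_k]\le\chi^{j-k}\rho_k,\qquad \mathbb E[\ell_j\mathbf 1_{j<\tau_k}\mid\mathcal F_k]\le C_0\chi^{j-k}\rho_k. \tag{2.16}$$

Let $C=C_0/(1-\chi)$. By Markov's inequality, $\sum_{k\le j<\tau_k}\ell_j<t$ with conditional probability at least $1-C\rho_k/t$. Since $t<r/2$, each $\ell_j$ in this sum is then the true step length. If $\tau_k$ were finite, we would have $x_{\tau_k}\in N(x_k,t)\subset U$, which is impossible. So all later iterates lie in $N(x_k,t)$, proving (i).

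For (ii), suppose that there is an accumulation point in $U$. The conditional Borel-Cantelli lemma gives $\rho_k\to0$ almost surely. Let $G$ be the event that all but finitely many iterates lie in $U$. Applying (i) with $t=\frac12\operatorname{dist}(x_k,\mathbb R^n\setminus U)$ along a subsequence converging to the accumulation point gives $\limsup_k\mathbb P(G\mid\mathcal F_k)=1$. By the zero-one law $G$ occurs, that is, $\tau_k=\infty$ for some $k$. Finally, (2.16) shows that almost surely

$$\sum_{k\le j<\tau_k}\chi^{-j/2}(\rho_j+\ell_j)<\infty\qquad\text{for every }k.$$

This proves (ii). □

The unperturbed method does not have this property. The function $F(x)=x^2(2+\sin(4\log|x|))$, $F(0)=0$, satisfies Assumption 2.1 with $\upsilon=1$. Its derivative vanishes at nonzero points arbitrarily close to $0$, and the exact LM method cannot leave these points.

We now turn to the location of the limit. A set $E\subset X^*$ is called *porous in $X^*$* if there are $a\in(0,1]$ and $t_0>0$ such that, for every $z\in E$ and $t\in(0,t_0]$,

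$$\text{some }z'\in X^*\cap N(z,t)\text{ satisfies }\operatorname{dist}(z',E)\ge at. \tag{2.17}$$

A countable union of such sets is *$\sigma$-porous in $X^*$*. Note that the point $z'$ must itself be a solution.

**Theorem 2.2.** *Let Assumption 2.1 hold and let $Z$ be $\sigma$-porous in $X^*$. For every $x_0$, the probability that the run does not terminate and converges to a point of $Z\cap U$ is zero.*

*Proof.* It suffices to treat one nonempty porous set $E$. By compactness, (2.17) passes to the closure of $E$, so we assume that $E$ is closed. Let $G$ be the event in the statement, with $E$ in place of $Z$. Put $\varepsilon=a/(6C)$, where $C$ is the constant of Theorem 2.1. Consider an index $k$ with

$$0<\rho_k\le\min\{t_0,\bar\rho(\varepsilon)\},\qquad N(x_k,(A+1)\rho_k)\subset U. \tag{2.18}$$

We first find a solution $z'\in N(x_k,A\rho_k)$ with $\operatorname{dist}(z',E)\ge a\rho_k$. A solution $z$ nearest to $x_k$ satisfies $\|z-x_k\|\le\rho_k/\kappa$. If $\operatorname{dist}(z,E)\ge\rho_k$, take $z'=z$. Otherwise apply (2.17), with $t=\rho_k$, at a point of $E$ within distance $\rho_k$ of $z$.

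By Lemma 2.3, with conditional probability at least $\pi(\varepsilon)$ we have

$$\|x_{k+1}-z'\|\le\varepsilon\rho_k,\qquad \rho_{k+1}\le\varepsilon\rho_k.$$

In that case the ball $N(x_{k+1},a\rho_k/3)$ is contained in $U$ and disjoint from $E$. By (2.15), all later iterates stay in this ball with conditional probability at least $1-3C\varepsilon/a=1/2$. Therefore

$$\mathbb P(G\mid\mathcal F_k)\le1-\pi(\varepsilon)/2\qquad\text{whenever (2.18) holds.}$$

On $G$, condition (2.18) holds for all large $k$. But the zero-one law says that $\mathbb P(G\mid\mathcal F_k)\to1$ almost surely on $G$. Hence $\mathbb P(G)=0$. □

**Assumption 2.2.** The critical solutions in $N(x^*,r/2)$ form a set that is $\sigma$-porous in $X^*$.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let $x_0\in\mathbb R^n$. Almost surely, if the run does not terminate and has an accumulation point $\bar x\in U$, then $\bar x$ is a noncritical solution, $x_k\to\bar x$, and all trial points are eventually accepted. Moreover, for every $\omega\in(1,\omega_m)$,*

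$$\operatorname{dist}(x_{k+1},X^*)=o\big(\operatorname{dist}(x_k,X^*)^\omega\big), \tag{2.19}$$

*and $x_k\to\bar x$ with R-order at least $\omega$. As $x_0\to x^*$, the probability that there is an accumulation point in $U$ is $1-O(\|F_0\|^\gamma)$.*

*Proof.* The last statement follows from (2.15). By Theorems 2.1 and 2.2, we may assume that $x_k\to\bar x$, that $\bar x$ is a noncritical solution, and that $\rho_k=O(\chi^{k/2})$.

Almost surely $\|\xi_k\|\le k$ for all large $k$. Thus $\mathcal R_k$ grows at most polynomially in $k$, and so $\mathcal R_k=O(\rho_k^{-\delta})$ for every $\delta>0$. In particular $\mathcal R_k\rho_k\to0$. For large $k$, Lemma 2.2(ii) therefore applies with the error bound constant $w$ at $\bar x$. It gives

$$\|F(y_k^m)\|\le cw^{-m}\mathcal R_k^{2m+2}\|F_k\|^{\omega_m}=o(\|F_k\|^\omega).$$

So the trial points are eventually accepted. Near $\bar x$, the quantities $\|F(x)\|$ and $\operatorname{dist}(x,X^*)$ are bounded by constant multiples of each other, and (2.19) follows. Finally,

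$$\|x_k-\bar x\|\le\sum_{j\ge k}\mathcal R_j\rho_j=O(\rho_k^{1/2}),$$

which gives the R-order. □

For $m=3$ we have $\omega_m>1+\upsilon$. In particular $\omega_3=5/2$ when $\upsilon=1$, so (2.19) holds with $\omega=2$.

We next show that, for tame systems, Assumption 2.2 reduces to density of the noncritical solutions, however singular $X^*$ may be. "Definable" refers to a fixed o-minimal structure on the real field. There is such a structure that contains all semialgebraic sets and the restrictions of analytic functions to closed balls inside their domains [4]. We use two standard facts [3]:

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- $\dim(\overline Y\setminus Y)<\dim Y$ for every nonempty definable set $Y$.

**Lemma 2.4.** *Let $X\subset X^*$ be compact and definable, and let $Z\subset X$ be definable and nowhere dense in $X$. Then $Z$ is $\sigma$-porous in $X^*$.*

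*Proof.* We use induction on $\dim Z$, the empty set being trivial. Replacing $Z$ by its closure, we assume that it is compact. For $z\in Z$ let

$$I(z)=\{t>0:\ \operatorname{dist}(z',Z)\ge t/2\ \text{ for some } z'\in X\cap N(z,t)\}.$$

For integers $j\ge1$ define

$$Z_j^+=\{z\in Z:(0,1/j]\subset I(z)\},\qquad Z_j^-=\{z\in Z:(0,1/j]\cap I(z)=\emptyset\}.$$

The sets $Z^\pm=\bigcup_jZ_j^\pm$ are definable, since they consist of the points $z$ for which $I(z)$ contains, respectively misses, some interval $(0,t_0]$. They partition $Z$, because each $I(z)$ is definable. Every $Z_j^+$ is porous, with $a=1/2$.

We claim that $Z^+$ is dense in $Z$. If not, Baire's theorem gives an index $j$ and a nonempty relatively open set $W\subset Z$ in which $Z_j^-$ is dense. Since $Z$ is nowhere dense in $X$, we can pick $z'\in X\setminus Z$ so close to a point of $W$ that $\Delta:=\operatorname{dist}(z',Z)\le1/(2j)$ and a nearest point of $Z$ lies in $W$. There is then $z\in Z_j^-$ with $\|z'-z\|\le2\Delta$. This means that $2\Delta\in I(z)\cap(0,1/j]$, a contradiction.

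It follows that $Z^-=\overline{Z^+}\setminus Z^+$ has smaller dimension than $Z$. It is also nowhere dense in $X$, so the induction hypothesis applies to it. □

**Corollary 2.1.** *Let Assumption 2.1 hold, and let $F$ be analytic or semialgebraic near $x^*$.*

(i) *If the noncritical solutions are dense in $X^*$ in some neighbourhood of $x^*$, then Assumption 2.2 holds for small $r$, and so do the conclusions of Theorem 2.3.*

(ii) *Otherwise, every neighbourhood of $x^*$ contains starting points outside $X^*$ from which the iterates converge to a critical solution, possibly by terminating, with probability arbitrarily close to one.*

*Proof.* For small $r$, the restriction of $F$ to $N(x^*,r)$ is definable, and so is $X=X^*\cap N(x^*,r)$. Noncriticality is an open condition on $X^*$ and is given by a first-order formula. So the critical solutions in $N(x^*,r/2)$ form a closed definable set. In case (i) this set is nowhere dense in $X$, and Lemma 2.4 applies.

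In case (ii) there are solutions $z$ arbitrarily close to $x^*$ and balls $N(z,2t)\subset U$ in which all solutions are critical. Interior points of $X^*$ are noncritical, so $z$ is a limit of points $x_0\notin X^*$. Apply Theorem 2.1 to the balls $N(x_0,t)$ and let $x_0\to z$. □

**Remark 2.1.** Suppose that $F\not\equiv0$ is analytic on $\mathbb R^n$, that $x_0\notin X^*$, and that $x_{k+1}=x_k$ after each rejection. Then termination has probability zero. Indeed, $S$ is analytic and $S'(x)=\mu H^{-1}$ is nonsingular, so preimages of null sets under $S$ are null. Moreover, $X^*$ is a null set and $y^0$ has a density.

Theorem 2.3 does not say when the superlinear phase begins. We can bound this time uniformly under the following condition, which implies Assumption 2.2.

**Assumption 2.3.** There are $a\in(0,1]$ and $t_0>0$ such that, for every $z\in X^*\cap N(x^*,r)$ and $t\in(0,t_0]$, some $z'\in X^*\cap N(z,t)$ satisfies

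$$\|F(x)\|\ge at^\upsilon\operatorname{dist}(x,X^*)\qquad\text{for all }x\in N(z',at). \tag{2.20}$$

**Theorem 2.4.** *Let Assumptions 2.1 and 2.3 hold, and let $\omega\in(1,\omega_m)$. There is a constant $\bar K$, depending only on $a$, $\omega$ and the structural data, with the following property. For every $x_0$ sufficiently close to $x^*$ there is a random index $K$ with $\mathbb EK\le\bar K$ such that*

$$\|F_{K+j}\|\le2^{-\omega^j}\qquad\text{for all }j\ge0 \tag{2.21}$$

*on the event that the iterates stay in $U$. This event has probability $1-O(\|F_0\|^\gamma)$.*

*Proof.* For $j\ge0$ put

$$\beta_j=2^{j+1}s\sqrt{q+1},\qquad \bar R_j=\big((2+L)(1+\beta_j)\big)^{2^m},\qquad \varepsilon_j=\varepsilon^{\omega^j}.$$

Since $\log\bar R_j=O(1+j)$, we can choose $\varepsilon\in(0,a/2]$ so small that

$$\varepsilon^{\omega-1}\le\frac12,\qquad \sum_{j\ge0}\bar R_j\varepsilon_j\le\frac a2,\qquad \big(ca^{-m}\bar R_j^{2m+2}\big)^\gamma\varepsilon_j^{\,\omega_m-\omega}\le1\quad(j\ge0). \tag{2.22}$$

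Take $x_0\in U$ with $\rho_0\le\min\{1,t_0,\bar\rho(\varepsilon),r/(2A)\}$. Let $\tau$ be the first index with $x_k\notin U$ or $F_k=0$. Only iterations before $\tau$ are considered below.

Call iteration $k$ a *landing* if, with $t=\rho_k$, we have $\rho_{k+1}\le\varepsilon t$ and $\|x_{k+1}-z'\|\le\varepsilon t$ for some $z'\in X^*$ satisfying (2.20). Apply Assumption 2.3 at a solution nearest to $x_k$, and then Lemma 2.3. This shows that each iteration is a landing with conditional probability at least $\pi(\varepsilon)$.

Let $k$ be a landing and put $k'=k+1$. We claim that if $\zeta_{k'+i}\le\beta_i$ for all $i<j$, then

$$\rho_{k'+j}\le\varepsilon_jt,\qquad \|x_{k'+j}-z'\|\le\Big(\frac a2+\sum_{i<j}\bar R_i\varepsilon_i\Big)t. \tag{2.23}$$

This is clear for $j=0$. Suppose that (2.23) holds for $j$ and that $\zeta_{k'+j}\le\beta_j$. By (2.22), the ball $N(x_{k'+j},\bar R_j\rho_{k'+j})$ lies in $N(z',at)$, and $A\bar R_j\rho_{k'+j}\le r/2$. Lemma 2.2(ii) with $w=at^\upsilon$ gives

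$$\|F(y_{k'+j}^m)\|^\gamma\le\big(ca^{-m}\bar R_j^{2m+2}\big)^\gamma\varepsilon_j^{\,\omega_m-1}\rho_{k'+j}\le\varepsilon_j^{\,\omega-1}\rho_{k'+j}.$$

So the trial point is accepted, and with Lemma 2.2(i) we obtain (2.23) for $j+1$.

Now divide the iterations into cycles. A cycle first waits for a landing. It then continues until the first $j$ with $\zeta_{k'+j}>\beta_j$. If there is such a $j$, the cycle *fails*, and the next cycle starts with the following iteration.

By (2.11) and Markov's inequality, a failure at position $j$ has conditional probability at most $4^{-j-1}$. So each cycle fails with conditional probability at most $1/3$, and the expected number of cycles is at most $3/2$. Let $K$ be the index $k'$ of the last cycle, or $K=\tau$ if that cycle has no landing. Then $K$ is the sum of all waiting times and of the lengths of the failed continuations. Hence

$$\mathbb EK\le\frac32\Big(\frac1{\pi(\varepsilon)}+\sum_{j\ge0}(j+1)4^{-j-1}\Big)=:\bar K.$$

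If the iterates stay in $U$, then (2.23) holds in the last cycle until termination, and the residual is zero afterwards. Since $\|F_i\|\le\rho_i$, $t\le1$ and $\varepsilon\le1/2$, this gives (2.21). The probability of staying in $U$ is bounded by (2.15). □

## 3. A globally convergent perturbed LM method

We now realize (2.4) by a line search along the exact LM direction, with the merit function $\psi(x)=\frac12\|F(x)\|^2$.

**Algorithm 3.1.** Choose $\upsilon\in(0,1]$, an integer $m\ge1$, $s>0$, $\delta,\vartheta\in(0,1)$ and $x_0\in\mathbb R^n$. Set $k:=0$.

**Step 1:** If $F_k=0$, stop.

**Step 2:** Draw $\xi_k$ and compute $y_k^m$ from (1.2), (2.1) and (2.2). If (2.3) holds, set $x_{k+1}:=y_k^m$ and go to Step 4.

**Step 3:** Put $\bar d_k:=-H_k^{-1}J_k^TF_k$. Set $x_{k+1}:=x_k+\delta^l\bar d_k$, where $l\ge0$ is the least integer with

$$\psi(x_k+\delta^l\bar d_k)\le\psi(x_k)+\vartheta\delta^l\nabla\psi(x_k)^T\bar d_k. \tag{3.1}$$

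**Step 4:** Increase $k$ by one and return to Step 1.

The vector $\bar d_k$ is zero or a descent direction, so the line search is finite. By (2.7), $\|\bar d_k\|\le\rho_k/2$. Thus (2.4) holds, and Section 2 applies to Algorithm 3.1.

**Theorem 3.1.** *For every realization of $\{\xi_k\}$, each accumulation point of Algorithm 3.1 is a stationary point of $\psi$. Almost surely, each accumulation point belongs to $X^*$.*

*Proof.* Let $\nabla\psi(\bar x)\ne0$. The exact LM direction depends continuously on $x$ near $\bar x$. For some $l$, (3.1) holds strictly at $\bar x$, and hence in a neighbourhood of $\bar x$. Each iteration that starts in a small enough neighbourhood therefore lowers $\psi$ by a fixed positive amount, whether it ends in Step 2 or in Step 3. Since $\psi(x_k)$ is nonincreasing and nonnegative, $\bar x$ is not an accumulation point.

Now let $\bar x\notin X^*$ and fix $z\in X^*$. At $x=\bar x$, there is a value of $\xi$ for which $y^0=z$, and then $y^m=z$. By continuity there are an open neighbourhood $W$ of $\bar x$, on which $\|F\|$ is bounded away from zero, and a ball of values of $\xi$ for which (2.3) holds at every $x\in W$. If infinitely many iterates lay in $W$, the conditional Borel-Cantelli lemma would almost surely give infinitely many acceptances. Then $F_k\to0$, which is a contradiction. Countably many such sets $W$ cover $\mathbb R^n\setminus X^*$. □

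The second assertion is the usual random search argument [18], and it carries no useful rate.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold at every solution, with the exponent $\upsilon$ used in Algorithm 3.1 and with constants that may depend on the solution. Then, for every $x_0$, almost surely one of the following occurs:*

(a) *the algorithm stops at a solution;*

(b) $\|x_k\|\to\infty$;

(c) *$\{x_k\}$ converges to a noncritical solution, and (2.19) holds for every $\omega\in(1,\omega_m)$.*

*Case (b) is impossible if $\{x:\|F(x)\|\le\|F_0\|\}$ is bounded.*

*Proof.* Cover $X^*$ by countably many of the balls $U$ of Section 2. If neither (a) nor (b) occurs, there is an accumulation point. By Theorem 3.1 it is almost surely a solution, so it lies in one of these balls. Theorem 2.3 then gives (c). The last assertion holds because $\|F_k\|$ is nonincreasing. □

## 4. Applications and examples

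Throughout this section $\upsilon=1$, so $\mu_k$ and $p_k$ are given by (1.3).

We begin with the linear complementarity problem (LCP)

$$u\ge0,\qquad v\ge0,\qquad u=Mv+b,\qquad u^Tv=0.$$

We use the reformulation of [22]. With $x=(u,v)$,

$$F(x)=\big(Mv+b-u,\ (\phi(u_i,v_i))_i\big),\qquad \phi(\alpha,\beta)=\alpha^2+\beta^2-(\alpha+\beta)|\alpha+\beta|. \tag{4.1}$$

This map is semialgebraic, its Jacobian is Lipschitz, and its zeros are the solutions of the LCP. A solution is *strictly complementary* if $u+v>0$.

**Proposition 4.1.** *For every solvable LCP, the map (4.1) satisfies Assumption 2.1 at every solution.*

(i) *If the strictly complementary solutions are dense in $X^*$, then Theorem 3.2 applies, and in case (c) the limit is almost surely strictly complementary.*

(ii) *If $X^*$ is convex and contains a strictly complementary solution, then (i) applies and Assumption 2.3 holds at every solution.*

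*Proof.* The map $G(x)=(Mv+b-u,\min\{u,v\})$ is piecewise affine. By Robinson's theorem on polyhedral multifunctions [17], there is $C_1$ such that

$$\operatorname{dist}(x,X^*)\le C_1\|G(x)\|\qquad\text{whenever }\|G(x)\|\text{ is small enough}. \tag{4.2}$$

If $\alpha+\beta\ge0$, then $\phi(\alpha,\beta)=-2\alpha\beta$. Otherwise $\phi(\alpha,\beta)\ge\alpha^2+\beta^2$. It follows that

$$|\phi(\alpha,\beta)|\ge\min\{\alpha,\beta\}^2,\qquad |\phi(\alpha,\beta)|\ge(\alpha+\beta)\,|\min\{\alpha,\beta\}|. \tag{4.3}$$

The first inequality and (4.2) give (2.5). The second shows that strictly complementary solutions are noncritical. In case (i), the remaining solutions form a closed, nowhere dense, semialgebraic subset of $X^*$. Lemma 2.4 and Theorem 2.2, applied in each ball of a countable cover, prove (i).

For (ii), let $\hat z=(\hat u,\hat v)$ be strictly complementary. Put $D=\|\hat z-x^*\|+r$ and $c_1=\min_i(\hat u_i+\hat v_i)/D$. For $z\in X^*\cap N(x^*,r)$ and $0<t\le D$, the point $z'=z+t(\hat z-z)/D$ is a solution in $N(z,t)$, and $u_i'+v_i'\ge c_1t$ for all $i$. This proves density. On $N(z',c_1t/3)$ we have $u_i+v_i\ge c_1t/2$, so (4.3) gives

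$$\|F(x)\|\ge\min\{1,c_1t/2\}\,\|G(x)\|.$$

For small $t$, this and (4.2) give (2.20). □

Part (ii) covers every monotone LCP that has a strictly complementary solution. In particular it covers the optimality conditions of every solvable linear program.

Next consider the problem of minimizing $f(u)$ subject to $h(u)=0$, where $f$ and $h$ have locally Lipschitz second derivatives. Its Lagrange system is

$$F(u,\lambda)=\big(\nabla_u\mathcal L(u,\lambda),\,h(u)\big)=0,\qquad \mathcal L=f+\lambda^Th.$$

Let $x^*=(\bar u,\bar\lambda)$ be a solution, let $B=h'(\bar u)$, and let $\Lambda$ be the affine space of multipliers at $\bar u$. For $\lambda\in\Lambda$ put

$$\mathcal K(\lambda)=\{v\in\ker B:\ \nabla_{uu}^2\mathcal L(\bar u,\lambda)v\in\operatorname{range}B^T\}.$$

The multiplier $\lambda$ is called *critical* if $\mathcal K(\lambda)\ne\{0\}$ [13].

**Proposition 4.2.** *Suppose that $\Lambda$ contains a noncritical multiplier, and that*

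$$h''(\bar u)[v,v]\notin\operatorname{range}B\qquad\text{for all }v\in\mathcal K(\bar\lambda)\setminus\{0\}. \tag{4.4}$$

*Then Assumptions 2.1 and 2.2 hold at $x^*$ for small $r$. The limit in Theorem 2.3 is almost surely of the form $(\bar u,\lambda)$ with a noncritical multiplier $\lambda$.*

*Proof.* Put $t=\|u-\bar u\|$. As $(u,\lambda)\to x^*$,

$$\nabla_u\mathcal L(u,\lambda)=B^T(\lambda-\bar\lambda)+\nabla^2_{uu}\mathcal L(\bar u,\bar\lambda)(u-\bar u)+o(t),$$

$$h(u)=B(u-\bar u)+\tfrac12h''(\bar u)[u-\bar u,u-\bar u]+o(t^2).$$

The first expansion gives $\operatorname{dist}(\lambda,\Lambda)=O(\|F\|+t)$.

Take a sequence tending to $x^*$ along which $t>0$ and $(u-\bar u)/t\to v$. If $\|F\|=o(t)$, the expansions show that $v\in\mathcal K(\bar\lambda)$. If $\|F\|=o(t^2)$, they also show that $h''(\bar u)[v,v]\in\operatorname{range}B$, contrary to (4.4). Hence $t=O(\|F\|^{1/2})$. This proves (2.5), and it shows that $X^*$ coincides with $\{\bar u\}\times\Lambda$ near $x^*$.

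At a noncritical multiplier the same argument gives $t=O(\|F\|)$, so the corresponding solution is noncritical. If $\ker B=\{0\}$, there are no critical multipliers. Otherwise, let the columns of $V$ form a basis of $\ker B$. The critical multipliers are then the zeros in $\Lambda$ of the polynomial $\det(V^T\nabla^2_{uu}\mathcal L(\bar u,\lambda)V)$. This polynomial does not vanish identically on $\Lambda$, so its zeros are nowhere dense there. Lemma 2.4 and Theorem 2.2 complete the proof. □

The following examples concern the size of the perturbation, the order of the error bound, and the dependence on $q$.

**Example 4.1 (smaller perturbations do not suffice).** Let $F(u,v)=(2uv,u^2)$. With $v=1+\lambda$, this is the Lagrange system for minimizing $u^2$ subject to $u^2=0$, a standard example of a critical multiplier [13]. Here $X^*=\{u=0\}$, only the origin is critical, and Assumptions 2.1 and 2.3 hold.

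Take $p=0$ and $x=(1,v)$. A direct computation shows that, up to terms of order $v^2$, $S$ maps $(a,abv)$ to $(a',a'b'v)$, where

$$a'=a-\tfrac25a^2,\qquad b'=\frac{b(1-\frac45a)+\frac8{25}a}{1-\frac25a}.$$

If $a,b\in(0,1]$, then $a'\in(0,3/5]$ and $b'\in(0,1)$. The map $x\mapsto y^m$ is positively homogeneous of degree one. It therefore sends a sufficiently narrow cone $|v|\le c_2u$ into a strictly narrower one. On this cone it multiplies $u$ by a factor close to a constant in $(0,3/5]$, and (2.3) holds.

A perturbation with $\|p_k\|=O(\|F_k\|^{1+\theta})$ and $\theta>1/2$ changes $y_k^m$ only by $o(\|x_k\|)$. So, whatever its direction, all runs that start in the cone near the origin converge to the critical solution, and only linearly. This holds for every $m\ge0$, including the plain inexact LM method.

**Example 4.2 (the order $1/2$ cannot be lowered for this method).** Let $F(u,v)=(|u|^\beta,uv)$ with a rational $\beta>2$. This map is semialgebraic, has a locally Lipschitz Jacobian, and satisfies an error bound of order $1/\beta$. Only the origin is critical.

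Use the full exact LM step after each rejection, and start at $(u_0,0)$ with $u_0>0$ small. As long as no trial point is accepted, we have $v_k=0$ and

$$u_k^{\beta-1}\le u_k-u_{k+1}=\frac{\beta u_k^{\beta-1}}{1+\beta^2u_k^{\beta-2}}\le\beta u_k^{\beta-1}.$$

In particular $\sum_ku_k^{\beta-1}\le u_0$.

The proof of Lemma 2.2(i) does not use (2.5). So acceptance requires $\mathcal R_ku_k^{\beta/2}\ge(1-2^{-1/\beta})u_k$. Since all moments of $\mathcal R_k$ are bounded, this has probability $O(u_k^{\beta-1})$. Hence, with probability $1-O(u_0)$, no trial point is ever accepted, and the iterates converge sublinearly to the critical solution.

**Example 4.3 (exponential dependence on $q$ is unavoidable).** Fix a smooth function $g$ on $[-1,1]$ that equals $1$ on $[-1,1/2]$ and whose only zero is a simple one at $3/4$. For a unit vector $b\in\mathbb R^n$, $n\ge2$, let

$$F_b(x)=\|x\|^2g(b^Tx/\|x\|),\qquad F_b(0)=0.$$

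The solution set is a circular cone, its vertex is the only critical solution, and $q=n$. We have $|F_b(x)|\ge c_3\|x\|\operatorname{dist}(x,X^*)$, where $c_3>0$ depends only on $g$. So Assumptions 2.1 and 2.3 hold with constants independent of $n$.

Outside the region $b^Tx\ge\|x\|/2$, the function $F_b$ coincides with $\|x\|^2$. If $b$ is uniformly distributed, a given nonzero point lies in this region with probability at most $e^{-n/8}$. Consider any method that only evaluates $F$ and $J$. With probability at least $1-ke^{-n/8}$, its first $k$ evaluation points include no nonzero point of the region. All noncritical solutions lie in its interior.

## 5. Conclusions

A Gaussian perturbation of size $\mu_k\|F_k\|^{1/(1+\upsilon)}$, combined with corrections and a residual test, changes which solution the LM method finds. Under an error bound of order $1/(1+\upsilon)$, the limit of a nonterminating run almost surely avoids any given $\sigma$-porous set of solutions. For analytic or semialgebraic systems with dense noncritical solutions, this gives superlinear convergence at an order of the error bound where the unperturbed method can be only linear.

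The results have three limitations. They do not cover error bounds of lower order. They guarantee only linear convergence when all nearby solutions are critical. Finally, the constants in our proofs are very large, and we have made no numerical experiments. Example 4.3 shows that exponential dependence on the corank cannot be avoided in general. Whether polynomial bounds hold for special classes, such as monotone LCPs, is not settled here.
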